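# Ranking from Noisy Comparisons on an Arbitrary Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $n$ items can be ranked when each edge of a fixed graph $G$ is compared once, with noise, and no parametric model is assumed. The answer is governed by $H(G)$, the largest number of pairs covered by vertex-disjoint bicliques in the complement of $G$. If the better item wins each comparison with probability at least $(1+\lambda)/2$, a polynomial-time algorithm with no tuning parameter attains Kendall tau error $O(\lambda^{-2}(H(G)+n)\,\mathrm{polylog}(n))$. For every fixed $\lambda<1$, this is minimax optimal on *every* graph up to the polylogarithmic factor. The algorithm repeatedly reweights the edges inside blocks of items, by a convex program that sees only the graph. We also show that $H(G)+n$ is, up to a polylogarithmic factor, the minimax squared error for estimating a strongly stochastically transitive matrix on $G$. To this precision, the results settle the worst-case design problem of Pananjady et al. (2020).

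## 1 Introduction

Ranking from pairwise comparisons is the task of recovering a hidden order from unreliable contests between pairs of items. It arises in sports, search, crowdsourcing and learning from human preferences. Usually only some pairs are compared, and the analyst does not choose them. These pairs form the comparison graph.

Permutation-based models avoid assuming that each item has a numerical score. Their theory is well developed when the graph is complete or uniformly random. Braverman and Mossel (2008) solved noisy sorting on the complete graph at a constant noise level; see Geissmann et al. (2025) for faster algorithms. Mao et al. (2018) found the minimax rate under uniform sampling. Shah et al. (2017) did so, up to logarithms, under strong stochastic transitivity (SST). Graf et al. (2024) attained nearly optimal rates in polynomial time under uniform sampling, when SST is combined with a margin.

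Work on other graphs falls into two groups. The first assumes a parametric model such as Bradley–Terry–Luce, and bounds the error through the spectrum of the graph or of a reweighting of it (Shah et al., 2016; Yang et al., 2024; Lee et al., 2026; Yang and Ma, 2026). The second keeps the permutation-based model. Makarychev et al. (2013) allow any graph, but they approximate the number of violated comparisons, which does not by itself give the optimal distance to the hidden order. Pananjady et al. (2020) obtain rates when the items are assigned to the vertices at random. For a worst-case assignment, they prove a lower bound from the largest independent set of the graph and the largest biclique of its complement, and ask for a sharp characterization of the ambiguity that a graph leaves. Mao et al. (2018) also single out structured designs as an open direction. To our knowledge, neither the minimax risk on a general graph nor an efficient method approaching it was known.

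Our contributions are as follows.

First, we identify a graph parameter $H(G)$ that determines, up to polylogarithmic factors, the ambiguity studied by Pananjady et al. Together with $n$, it also determines the minimax risk of noisy sorting at any fixed noise level, and the minimax risk under SST. The resulting lower bound can exceed the earlier one by a polynomial factor.

Second, we attain the noisy sorting rate in polynomial time on every graph. Each pair may have its own unknown error probability, and SST is not required. The same output is nearly minimax for selecting the top $k$ items, for all $k$ at once.

Third, we show how to balance a graph that has no random structure. On any block of items, our weights restore a weak form of expansion, with a defect that can be charged to $H(G)$. This yields a split of the block that is slightly better than random. We amplify such splits into a ranking, in such a way that the defects add up across scales without compounding.

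## 2 Background

### 2.1 Notation

Let $n\ge2$ and $L=\log_2(2n)$. The letters $C,c,C_1,\dots$ denote positive absolute constants. For a graph $G=([n],E)$, we write $G[U]$ for the subgraph induced by $U$ and $E(U)$ for its edges. The number of edges between disjoint sets $A$ and $B$ is $e(A,B)$.

We use $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle\cdot,\cdot\rangle$ for their inner products, and $\circ$ for the entrywise product. The max norm of a matrix is
$$\|Z\|_{\max}=\min\{\max_i\|u_i\|\max_j\|v_j\|:\ Z_{ij}=\langle u_i,v_j\rangle\}.$$

### 2.2 Setup

The graph $G$ is fixed and known. An unknown permutation $r$ gives item $i$ the rank $r_i$, and larger ranks are better. For each edge we observe $Y_{ij}=-Y_{ji}\in\{-1,1\}$, where $Y_{ij}=1$ means that $i$ beat $j$. Outcomes on different edges are independent.

Let $P_k(r)=\{i:r_i\le k\}$. We measure the error of an estimate $\hat r$ by
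$$d_{\rm KT}(\hat r,r)=\#\{(i,j):r_i<r_j,\ \hat r_i>\hat r_j\},\qquad {\rm Ham}_k(\hat r,r)=|P_k(\hat r)\,\triangle\,P_k(r)|.$$
The second loss is the Hamming error in selecting the best $n-k$ items.

Let $\mathcal M$ be the class of SST matrices. These are the matrices $M\in[0,1]^{n\times n}$ with $M_{ij}+M_{ji}=1$ for which some ranking satisfies $M_{il}\ge M_{jl}$ for all $l$ whenever $r_i>r_j$.

### 2.3 Random Versus Fixed Designs

Suppose that each pair is compared independently with probability $p$, and that the better item wins with probability at least $(1+\lambda)/2$. For $\lambda$ bounded away from one, the minimax Kendall error is of order $\min\{n/(p\lambda^2),n^2\}$ (Mao et al., 2018).

On a fixed graph, the number of edges says little. Two disjoint cliques can contain about half of all pairs and reveal nothing about how their members interleave. Pananjady et al. (2020) measure this ambiguity by the following diameter, which we leave unnormalized:
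$$\mathcal A(G)=\sup\{\|M-M'\|_F^2:\ M,M'\in\mathcal M,\ M_{ij}=M'_{ij}\text{ on }E\}.$$

### 2.4 Holes: One Versus Many

A *hole* is a pair $(A,B)$ of disjoint nonempty vertex sets with $e(A,B)=0$. A *packing* is a family of holes $(A_t,B_t)$ in which all the sets are pairwise disjoint. Define
$$H(G)=\max_{\text{packings}}\sum_t|A_t||B_t|,\qquad h(G)=\max_{\text{holes}}\min\{|A|,|B|\},$$
with both equal to zero for the complete graph. We have $h(G)^2\le H(G)\le n\,h(G)$, and adding edges increases neither parameter. For disjoint sets $V_1,V_2,\dots$,
$$\sum_t H(G[V_t])\le H(G).\tag{1}$$

The lower bound of Pananjady et al. has the order of the largest product $|A||B|$ over single holes. In a complete multipartite graph with parts of size $\sqrt n$, that product is of order $n$, whereas $H(G)$ is of order $n^{3/2}$.

## 3 Comparison Graph Balancing

### 3.1 Win Counts and their Drawbacks

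Join two cliques of size $n/2$ by random edges of density $n^{-1/2}$, and let one clique lie entirely above the other. Win counts interleave the cliques and make order $n^2$ errors, although $H(G)=O(n^{3/2}\log n)$ with high probability. The few crossing edges need more weight.

Weights computed from the design by a spectral criterion have been used for matrix completion (Cheng and Ge, 2018; Wang et al., 2021) and parametric ranking (Yang et al., 2024). In those works, an underlying random design guarantees that good weights exist. Here we must derive their existence from the absence of holes. We obtain only weak expansion, so we recompute the weights as the ranking evolves. Kelner et al. (2023) use iterate-dependent weights in sparse recovery.

### 3.2 Balancing Weights

Fix a block $V\subseteq[n]$ of even size $m\ge2$, and put $\theta=1/(192L)$. For an integer $a\ge1$, let $\mathcal W_a$ consist of the symmetric matrices $W$ supported on $E(V)$ such that
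$$0\le W_{ij}\le 16a/m,\qquad \sum_jW_{ij}\le1 .$$
The entrywise cap limits the noise in weighted sums. With $\bar u=m^{-1}\sum_iu_i$, define the balancing error
$${\rm bal}(W)=\max_{\|u_i\|\le1}\Big\{4\theta\sum_{i\in V}\|u_i-\bar u\|^2-\sum_{\{i,j\}\in E(V)}W_{ij}\|u_i-u_j\|^2\Big\}.$$

Let $a(V)$ be the least integer $a\ge1$ such that $G[V]$ has no hole with $|A|\ge a$ and $|B|\ge m/8$. Clearly $a(V)\le m$. If $a(V)>1$, some hole has $|A|\ge a(V)-1$ and $|B|\ge m/8$. Hence
$$m\,a(V)\le m+8H(G[V]),\qquad a(V)\le 1+8h(G).\tag{2}$$

**Lemma 1.** *For $a=a(V)$, some $W\in\mathcal W_a$ has ${\rm bal}(W)\le 8a/3$.*

The proof is in Section A of the supplement. It combines flows with a Gaussian projection, as in the cut-matching game (Khandekar et al., 2009) and in the analysis of fastest mixing chains by Olesker-Taylor and Zanetti (2022).

### 3.3 Computation

Let $\mathcal L_W$ be the Laplacian of $W$ and $J$ the all-ones matrix. By semidefinite duality,
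$${\rm bal}(W)=\min\Big\{\sum_iy_i:\ y\ge0,\ \ \mathcal L_W+{\rm diag}(y)\succeq4\theta(I-J/m)\Big\}.$$
Minimizing over $\mathcal W_a$ is therefore a semidefinite program. For $a=1,2,\dots$, we deterministically find a feasible pair $(W,y)$ within $1/3$ of the optimum, and stop when $\sum_iy_i\le3a$. Call the result $\widehat W$. By Lemma 1, we stop no later than $a(V)$, which we never need to compute.

Thus $\widehat W\in\mathcal W_{a(V)}$, and $\widehat W$ depends only on $G$ and $V$. Taking $u_i=1$ on a set $S\subseteq V$ and $u_i=-1$ elsewhere gives
$$\sum_{i\in S,\ j\in V\setminus S}\widehat W_{ij}\ \ge\ 2\theta\min\{|S|,m-|S|\}-a(V).\tag{3}$$

## 4 Estimation of $r$

**Halving a block.** We relax orders on $V$ to the convex set
$$\mathcal Z=\{Z\in[0,1]^{V\times V}:\ Z_{ii}=0,\ \ Z_{ij}+Z_{ji}=1\ (i\ne j),\ \ \|Z\|_{\max}\le L\}.$$
It contains the true order $Z^\star_{ij}=\mathbf 1\{r_i>r_j\}$ by Lemma 2 below. Hazan et al. (2012) use a closely related relaxation in online prediction. We test a candidate $Z$ against the entrywise nonnegative matrices
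$$\mathcal N=\Big\{N\ge0:\ N_{ij}=\langle p_i,q_j\rangle,\ \ \sum_i\|p_i\|^2\le1,\ \ \max_j\|q_j\|\le1\Big\}$$
and their transposes. Define
$$\Gamma(Z)=\max_{N\in\mathcal N\cup\mathcal N^\top}-\langle\widehat W\circ Y,\ Z\circ N\rangle .$$
A large value means that the data contradict some structured part of the wins claimed by $Z$. The halving step has three parts.

1. Compute $\widehat W$, and find $\widehat Z\in\mathcal Z$ with $\Gamma(\widehat Z)\le\min_{\mathcal Z}\Gamma+1$.
2. Form the scores $\hat g_i=\sum_j\widehat W_{ij}(\widehat Z_{ij}-\widehat Z_{ji})$. They lie in $[-1,1]$ and sum to zero.
3. By dependent rounding (Fact 3), draw $V^+\subset V$ of size $m/2$ with inclusion probabilities $(1+\hat g_i)/2$. Put $V^-=V\setminus V^+$.

The function $\Gamma$ is convex and is evaluated by two bounded, strictly feasible semidefinite programs. The set $\mathcal Z$ is semidefinite representable and, within its affine hull, contains a ball of inverse polynomial radius around $(J-I)/2$. The ellipsoid method therefore finds $\widehat Z$ in polynomial time (Grötschel et al., 1988).

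**The ranking.** We may assume that $n$ is a power of two. Otherwise, add fewer than $n$ dummy items, ranked above all others in a known order and compared with everything without noise. This creates no holes, and deleting the dummies from the output increases neither loss. Set
$$R=\theta^{-1}\ln(2n/\theta)=O(L^2),\qquad T=\lceil 9R/\theta\rceil=O(L^3).$$

Arrange the items arbitrarily in positions $1,\dots,n$. To *halve at $x$ with width $w$*, apply the halving step to the items in positions $x-w+1,\dots,x+w$. Then place $V^-$ in the first $w$ of these positions and $V^+$ in the rest.

The algorithm has one phase for each $w=n/2,n/4,\dots,1$. A phase repeats the following sweep $T$ times:

- halve with width $w$ at every odd multiple of $w$ in $(0,n)$;
- halve with width $w$ at every even multiple of $w$ in $(0,n)$.

The estimate $\hat r_i$ is the final position of item $i$. The running time is polynomial in $n$, and the noise level is not an input.

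Each phase is a block odd–even sort (Baudet and Stevenson, 1978), with exact splits replaced by a very weak version of the halvers of Ajtai et al. (1983). Amplifying weak splits through a biased walk is also the principle of martingale boosting (Long and Servedio, 2005).

## 5 Theoretical Properties

The main difficulty is that each comparison is reused many times, on blocks selected by the same data. We therefore control the noise on all blocks simultaneously. We consider two models, neither of which contains the other.

**Assumption 1.** For some $\lambda\in(0,1]$, the better item on each edge wins with probability at least $(1+\lambda)/2$.

**Assumption 2.** For some $M\in\mathcal M$, we have $\Pr(Y_{ij}=1)=M_{ij}$ on each edge.

We begin with the guarantee for one block. An *upper set* of $V$ is a set of the form $\{i\in V:r_i>k\}$.

**Theorem 1.** *Suppose Assumption 1 holds. With probability at least $1-n^{-8}$ over the comparisons, every block $V$ of even size $m$ has the following property. With probability at least $1-n^{-17}$ over the rounding, all upper sets $S$ of $V$ satisfy*
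$$|V^+\cap S|-|V^-\cap S|\ \ge\ \theta\min\{|S|,m-|S|\}-\varepsilon(V),\qquad \varepsilon(V):=C_1\lambda^{-2}L^6a(V).\tag{4}$$

The advantage $\theta$ is small, but it does not depend on the graph or on $\lambda$. This is enough for our main result.

**Theorem 2.** *Suppose Assumption 1 holds. For every graph $G$ and ranking $r$, with probability at least $1-C_2n^{-8}$,*
$$d_{\rm KT}(\hat r,r)\le C_2L^{13}\,\frac{H(G)+n}{\lambda^2},\qquad \max_k{\rm Ham}_k(\hat r,r)\le C_2L^{10}\,\frac{h(G)+1}{\lambda^2}.$$

Both losses are at most $n^2$, so the bounds also hold in expectation with a larger constant. They remain valid if an adversary inspects all outcomes and corrects any of the wrong ones.

As an example, let $G$ be any supergraph of an Erdős–Rényi graph with edge probability $p$, chosen before the outcomes are drawn. This covers independent sampling with unknown probabilities $p_{ij}\ge p$. A hole with both sides of size $s$ exists with probability at most $n^{2s}e^{-ps^2}$, so $h(G)\le4\ln n/p$ with probability at least $1-n^{-2}$. The Kendall error is then $O(n\,\mathrm{polylog}(n)/(p\lambda^2))$. This matches the lower bound of Mao et al. (2018) up to logarithms, so the power $\lambda^{-2}$ cannot be improved in general.

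Next, we show that the same parameter governs the SST model.

**Theorem 3.** *Every graph satisfies*
$$2H(G)\le\mathcal A(G)\le8L^2H(G).$$
*Moreover, there is an estimator $\widehat M$ such that, under Assumption 2,*
$$\mathbb E\|\widehat M-M\|_F^2\le C_3L^7\,(H(G)+n).$$

Finally, we give lower bounds that hold for each individual graph.

**Theorem 4.** *Fix $G$, and let the better item win with probability exactly $(1+\lambda)/2$. Every estimator $\tilde r$ satisfies*
$$\max_r\mathbb E\,d_{\rm KT}(\tilde r,r)\ge\tfrac12\max\{H(G),(1-\lambda)\lfloor n/2\rfloor\},\qquad \max_r\mathbb E\,{\rm Ham}_k(\tilde r,r)\ge\min\{h(G),k,n-k\}.$$
*Under Assumption 2, every estimator $\widetilde M$ satisfies $\sup_{M\in\mathcal M}\mathbb E\|\widetilde M-M\|_F^2\ge c\,(H(G)+n)$.*

Thus $H(G)+n$ is the minimax risk on every graph, up to polylogarithmic factors, both for noisy sorting with fixed $\lambda<1$ and for SST estimation. Since ${\rm Ham}_k\le2\min\{k,n-k\}$ always holds, the selection bound is also tight up to such factors, for fixed $\lambda$ and any incomplete graph.

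Three limitations remain. The logarithmic exponents are large, and we have not optimized them. When $\lambda\to0$, we do not determine the Kendall risk graph by graph. Lastly, the estimator in Theorem 3 is not claimed to run in polynomial time; a computational gap has been conjectured for that problem even under uniform sampling (see Graf et al., 2024).

---

# Supplementary Material

## A Proof of Lemma 1

Write $a=a(V)$ and $\kappa=16a/m$. The expression defining ${\rm bal}$ is affine in $W$ and in the Gram matrix of the $u_i$, and both range over compact convex sets. By the minimax theorem, it suffices to find a suitable $W\in\mathcal W_a$ for each fixed family $(u_i)$.

*Density.* Let $A',B'\subset V$ be disjoint, with $|A'|\ge a$ and $|B'|\ge m/4$. Choose $\lfloor|A'|/a\rfloor\ge|A'|/(2a)$ disjoint groups of size $a$ in $A'$. For each group, fewer than $m/8$ vertices of $B'$ have no neighbor in it. Each group therefore sends at least $m/8$ edges to $B'$, and
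$$\kappa\,e(A',B')\ge|A'|.\tag{5}$$

*Flows.* Split $V$ into halves $A$ and $B$. Join a source to each vertex of $A$ with capacity $1$, give each edge from $A$ to $B$ capacity $\kappa$, and join each vertex of $B$ to a sink with capacity $2$. Every cut has capacity
$$|A\setminus A'|+\kappa\,e(A',B')+2|B\setminus B'|$$
for some $A'\subseteq A$ and $B'\subseteq B$. This is at least $m/2-a$ if $|A'|<a$, and at least $m/2$ if $|B'|<m/4$. In the remaining case it is at least $m/2$ by (5).

Hence there is a flow $F$ of value at least $m/2-a$. Let $F'$ be such a flow with $A$ and $B$ exchanged. Viewed as undirected edge weights, $W=(F+F')/3$ belongs to $\mathcal W_a$. Let $f_i\le1$ be the amount that $i$ receives from the source, in $F$ if $i\in A$ and in $F'$ if $i\in B$. Then $\sum_i(1-f_i)\le2a$.

*Projection.* Put $\sigma^2=\sum_i\|u_i-\bar u\|^2$, and let $z_i$ be the inner product of $u_i$ with a common standard Gaussian vector. The variable $\sum_i(z_i-\bar z)^2$ has mean $\sigma^2$ and second moment at most $3\sigma^4$. By the Paley–Zygmund inequality, it is at least $\sigma^2/2$ with probability at least $1/12$. Also,
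$$(z_i-z_j)^2\le8L\|u_i-u_j\|^2\le32L\quad\text{for all }i,j,$$
except with probability $n^2e^{-4L}<1/12$. Fix $z$ with both properties.

Let $A$ and $B$ be the upper and lower halves of $V$ according to $z$, separated by a median $\mu$. Construct $W$ as above. Then
$$8L\sum_{\{i,j\}}W_{ij}\|u_i-u_j\|^2\ge\sum_{\{i,j\}}W_{ij}(z_i-z_j)^2\ge\frac13\sum_if_i(z_i-\mu)^2\ge\frac13\Big(\frac{\sigma^2}2-64aL\Big).$$
Dividing by $8L$ gives the lower bound $4\theta\sigma^2-8a/3$, as required. ∎

## B Proofs of Theorems 1 and 2

A set of ordered pairs is a *staircase* if its rows are totally ordered by inclusion. It is *blocky* if it is a union of rectangles with pairwise disjoint row sets and pairwise disjoint column sets. The following decomposition is standard.

**Lemma 2.** *A staircase in $[n]^2$ is a disjoint union of at most $L$ blocky sets, and its indicator has max norm at most $L$. The intersection of two staircases is a disjoint union of at most $L^2$ blocky sets.*

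*Proof.* Order the columns so that every row is an initial segment. The staircase then equals $\{(i,j):f(i)>g(j)\}$, where $f$ and $g$ take values in $\{0,\dots,n\}$. Partition it by the first binary digit at which $f(i)$ and $g(j)$ differ. Each part is blocky, with one rectangle for each common prefix. Assigning orthonormal vectors to the rectangles shows that a blocky indicator has max norm at most one. Finally, the intersection of two blocky sets is blocky. ∎

On each edge, let $\xi_{ij}=\xi_{ji}$ be $Y_{ij}\,{\rm sign}(r_i-r_j)$ minus its mean. These variables are independent and centered, and each lies in an interval of length $2$. Assumption 1 gives
$$Y_{ij}\,{\rm sign}(r_i-r_j)\ge\lambda+\xi_{ij}.\tag{6}$$
The outcomes enter the proofs only through (6), which is preserved when an adversary corrects some of them and $\xi$ is kept fixed.

Wang et al. (2021) control noise under design-dependent weights with Grothendieck's inequality, and control entrywise products with the max norm. The next lemma uses these two devices in a mixed norm, uniformly over blocks.

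**Lemma 3.** *With probability at least $1-n^{-8}$, for every block $V$ of even size, every $Z\in\mathcal Z$ and every $N\in\mathcal N\cup\mathcal N^\top$,*
$$|\langle\widehat W\circ\xi,\ Z\circ N\rangle|\le\nu(V):=45L^{3/2}\sqrt{a(V)}.$$

*Proof.* Fix $V$, and write $a=a(V)$, $\kappa=16a/m$ and $\Xi=\widehat W\circ\xi$. Recall that $\widehat W$ is not random. For a unit vector $u$ and a sign vector $v$,
$$u^\top\Xi v=\sum_{\{i,j\}}\widehat W_{ij}(u_iv_j+u_jv_i)\,\xi_{ij}.$$
The squared coefficients sum to at most $2\sum_iu_i^2\sum_j\widehat W_{ij}^2\le2\kappa$. By Hoeffding's inequality, the sum exceeds $t=\sqrt{320aL}$ with probability at most $e^{-t^2/(4\kappa)}=e^{-5mL}\le(2n)^{-5m}$.

Take a union bound over a $1/2$-net of at most $5^m$ unit vectors, the $2^m$ sign vectors, the at most $n^m$ blocks, and all $m\ge2$. With probability at least $1-n^{-8}$, every block has $\max_v\|\Xi v\|\le2t$.

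Suppose that $\sum_i\|p_i\|^2\le1$ and $\|q_j\|\le1$. The Cauchy–Schwarz inequality and Fact 1, applied to $\Xi^\top\Xi$, give
$$\Big|\sum_{i,j}\Xi_{ij}\langle p_i,q_j\rangle\Big|^2\le\sum_i\Big\|\sum_j\Xi_{ij}q_j\Big\|^2\le\frac\pi2(2t)^2\le45^2aL.\tag{7}$$
Write $Z_{ij}=L\langle u_i,v_j\rangle$ with $\|u_i\|,\|v_j\|\le1$. For $N\in\mathcal N$, we have $(Z\circ N)_{ij}=L\langle p_i\otimes u_i,\ q_j\otimes v_j\rangle$, so (7) applies. The case $N\in\mathcal N^\top$ follows by transposition, since $\Xi$ is symmetric. ∎

*Proof of Theorem 1.* Work on the event of Lemma 3, fix $V$, and write $\nu=\nu(V)$. On the support of $Z^\star$, (6) gives $Y_{ij}\ge\xi_{ij}$. Hence $\Gamma(Z^\star)\le\nu$, and so $\Gamma(\widehat Z)\le\nu+1$.

The weighted wins and losses wrongly attributed to an item are
$$\delta^+_i=\sum_j\widehat W_{ij}\widehat Z_{ij}Z^\star_{ji},\qquad\delta^-_j=\sum_i\widehat W_{ij}\widehat Z_{ij}Z^\star_{ji}.$$
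For any nonnegative unit vector $u$, Lemma 2 shows that $N=L^{-1}{\rm diag}(u)Z^{\star\top}$ lies in $\mathcal N$. On its support, (6) gives $-Y_{ij}\ge\lambda+\xi_{ij}$. Therefore
$$\nu+1\ge\Gamma(\widehat Z)\ge\lambda L^{-1}\langle u,\delta^+\rangle-\nu,$$
and $\|\delta^+\|\le L(2\nu+1)/\lambda$. The choice $N=L^{-1}Z^{\star\top}{\rm diag}(u)\in\mathcal N^\top$ gives the same bound for $\delta^-$.

Let $g_i=\sum_j\widehat W_{ij}\,{\rm sign}(r_i-r_j)$. Then $\hat g-g=2(\delta^+-\delta^-)$, so
$$\|\hat g-g\|\le C\lambda^{-1}L^{5/2}\sqrt{a(V)}.\tag{8}$$

Let $S$ be an upper set and $\phi=\min\{|S|,m-|S|\}$. The case $\phi=0$ is trivial. In $\sum_{i\in S}g_i$, edges inside $S$ cancel and edges leaving $S$ count positively. By (3), this sum is at least $2\theta\phi-a(V)$. Since $\hat g-g$ sums to zero over $V$, its sum over $S$ is at most $\sqrt\phi\,\|\hat g-g\|$ in absolute value.

The left side of (4) has mean $\sum_{i\in S}\hat g_i$ over the rounding. Apply Fact 3 to the smaller of $S$ and $V\setminus S$. It shows that the left side falls more than $6\sqrt{\phi L}$ below its mean with probability at most $e^{-18L}\le n^{-18}$. Outside these at most $n$ events,
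$$|V^+\cap S|-|V^-\cap S|\ge2\theta\phi-a(V)-b\sqrt\phi,\qquad b=\|\hat g-g\|+6\sqrt L .$$
The inequality $b\sqrt\phi\le\theta\phi+b^2/(4\theta)$ and (8) now give (4). ∎

*Proof of Theorem 2.* There are $O(nL^4)$ halving calls, each with fresh rounding. By Theorem 1, all of them satisfy (4) with probability at least $1-Cn^{-8}$. The rest of the argument is deterministic.

Fix $k$. For the current arrangement, let $D(x)$ be the size of the symmetric difference between $P_k(r)$ and the set of items in the first $x$ positions. The function $D$ is $1$-Lipschitz, and $D(x)=|x-k|$ at $x=0$ and $x=n$. At the end, $D(k)={\rm Ham}_k(\hat r,r)$.

*One call.* Suppose that we halve a block $V$ at $x$ with width $w$, and let $S=\{i\in V:r_i>k\}$. The values $D_\pm=D(x\pm w)$ do not change. The new value $D'$ at $x$ satisfies
$$D'-D_-=2|V^-\cap S|-w,\qquad D_+-D'=2|V^+\cap S|-w.$$
Put $y=(D_+-D_-)/(2w)=(|S|-w)/w$. Then $\min\{|S|,2w-|S|\}=w(1-|y|)$, and (4) gives
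$$D'\le\tfrac12(D_-+D_+)-\theta w(1-|y|)+\varepsilon(V).$$

We linearize this inequality by the exponential transform used for exclusion processes (Gärtner, 1988). Since $\ln\cosh\theta-\ln\cosh(\theta y)\le\theta^2(1-|y|)$,
$$e^{\theta D'/w}\le e^{\theta\varepsilon(V)/w}\ \frac{e^{\theta D_-/w}+e^{\theta D_+/w}}{2\cosh\theta}.\tag{9}$$

*Calls that can affect position $k$.* Divide each phase into $2T+1$ steps: one idle step, followed by the two halves of each sweep. Let $w_t$ be the width at step $t$, and set
$$\rho_t=\sum_{t'>t}w_{t'}\le6Tw_t .$$
Call a position $x$ *relevant at step $t$* if $|x-k|\le\rho_t$. In that case, $x$ and $x\pm w_t$ are relevant at step $t-1$. Let $\varepsilon_t$ be the largest $\varepsilon(V)$ among calls made at relevant positions in step $t$, or zero if there are none. Let $\Lambda_t=\sum_{t'\le t}\varepsilon_{t'}$.

We claim that if the $j$th phase has width $w$ and ends at step $t$, then
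$$D(x)\le\max\{|x-k|,Rw\}+\Lambda_t+j\tag{10}$$
at every relevant multiple $x$ of $w$ in $[0,n]$. For $j=0$, we take $w=n$ and $t=0$, and the claim follows from the boundary values.

*Induction.* Assume (10) after phase $j$, whose width is $2w$, and consider the idle step of the next phase. A relevant odd multiple $x$ of $w$ has a neighbor $x'=x\pm w$ with $|x'-k|\le\max\{|x-k|-w,w\}$. By the Lipschitz property, every relevant multiple of $w$ satisfies
$$D(x)\le\max\{|x-k|,3Rw\}+\Lambda_t+j.$$
Writing $f(x)=2\cosh(\theta(x-k)/w)$, we obtain
$$\exp\{\theta(D(x)-\Lambda_t-j)/w\}\le f(x)+b\tag{11}$$
with $b=e^{3R\theta}$.

The function $f$ satisfies $f(x-w)+f(x+w)=2\cosh\theta\cdot f(x)$. Hence, by (9), if (11) holds at both neighbors of a relevant position before it is halved, then it holds at that position afterwards with $b/\cosh\theta$ in place of $b$. Multiples of $w$ that are not halved keep their bound, and the two boundary positions satisfy (11) with $b=0$. Each sweep therefore divides $b$ by $\cosh\theta$.

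Since $\ln\cosh\theta\ge\theta^2/3$, we have $b\le1$ after $T$ sweeps. With $s=\theta\max\{|x-k|/w,R\}$,
$$\ln(f(x)+1)\le\ln(e^s+2)\le s+2e^{-R\theta}=s+\theta/n .$$
Substituting this into (11) proves (10) for phase $j+1$.

*Summation.* At the last step, $w=1$ and position $k$ is relevant. Thus
$${\rm Ham}_k(\hat r,r)\le R+L+\sum_t\varepsilon_t .\tag{12}$$
There are at most $3TL=O(L^4)$ steps. By (2), each has $\varepsilon_t\le C\lambda^{-2}L^6(h(G)+1)$. This proves the selection bound.

For the Kendall bound, Fact 2 gives
$$d_{\rm KT}(\hat r,r)\le\sum_i|\hat r_i-r_i|=\sum_k{\rm Ham}_k(\hat r,r).$$
A call on a block $V$ of size $2w$ is relevant for at most $12Tw+1\le7T|V|$ values of $k$. The blocks in one step are disjoint, so (1) and (2) give $\sum_V|V|\,a(V)\le n+8H(G)$ within each step. Summing (12) over $k$ yields
$$d_{\rm KT}(\hat r,r)\le n(R+L)+3TL\cdot7T\cdot C_1\lambda^{-2}L^6\,(n+8H(G)).$$
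Since $T=O(L^3)$, the result follows. ∎

## C Proofs of Theorems 3 and 4

For matrices $X$ and $X'$, write $\langle X,X'\rangle_U$ for the sum of $X_{ij}X'_{ij}$ over the edges $\{i,j\}\in E(U)$ with $i<j$. Let $\|X\|_U^2=\langle X,X\rangle_U$. We first show that accuracy on every induced subgraph extends to the unobserved pairs.

**Lemma 4.** *Let $M,M'\in\mathcal M$, $\Delta=M-M'$ and $\tau\ge1$. If $\|\Delta\|_U^2\le\tau|U|$ for all $U\subseteq[n]$, then $\|\Delta\|_F^2\le C\tau L^5(H(G)+n)$.*

*Proof.* Give each edge the weight $\Delta_{ij}^2$. Every induced subgraph has a vertex of weighted degree at most $2\tau$. Removing such vertices in turn orients the edges so that $\sum_{j:i\to j}\Delta_{ij}^2\le2\tau$ for every $i$.

Fix a power of two $K\in[2,2n)$. For each level $\ell\in[K]$, let
$$\mathcal R_\ell=\{(i,j):M_{ij}\ge\ell/K,\ \ M'_{ij}\le(\ell-1)/K\}.$$
This is an intersection of two staircases. Every pair with $\Delta_{ij}\ge2/K$ lies in some $\mathcal R_\ell$. Any pair lies in at most $\lfloor K|\Delta_{ij}|\rfloor\le K^2\Delta_{ij}^2$ of them.

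Let $d_i(\ell)$ count the edges $i\to j$ for which $(i,j)$ or $(j,i)$ lies in $\mathcal R_\ell$. Since $\Delta$ is antisymmetric, $\sum_\ell d_i(\ell)\le2\tau K^2$. Let $q_i(\ell)$ be the largest integer power of two not exceeding $1/(2K)+d_i(\ell)/(4\tau K^2)$. Then
$$\sum_\ell q_i(\ell)\le1,\qquad q_i(\ell)\ge\frac1{2K},\qquad d_i(\ell)\le8\tau K^2q_i(\ell).$$
For each non-edge $(i,j)$ with $\Delta_{ij}\ge2/K$, fix a level $\ell$ containing it, and call $(q_i(\ell),q_j(\ell))$ its type. There are $O(L^2)$ types.

Fix a type $(\alpha,\beta)$, and put $Q=\lceil32\tau K^2\alpha\beta\rceil\le36\tau K^2\alpha\beta$. Each vertex independently makes three choices.

- It becomes a row or a column, with equal probability.
- A row $i$ selects at most one level, taking each $\ell$ with $q_i(\ell)=\alpha$ with probability $\alpha$. A column does the same with $\beta$.
- It selects a uniform color from $[Q]$.

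Group the vertices by level and color. Simultaneously delete every vertex $i$ of level $\ell$ for which one of the $d_i(\ell)$ counted out-neighbors lies in its group with the opposite role.

Consider a non-edge $(i,j)$ of this type, with level $\ell$. With probability $\alpha\beta/(4Q)$, the vertex $i$ is a row and $j$ is a column in the same group of level $\ell$. Given this event, each of them is deleted with probability at most $8\tau K^2\alpha\beta/Q\le1/4$, because they are not neighbors of each other. The pair therefore survives with probability at least $1/(288\tau K^2)$.

Let $A$ and $B$ be the surviving rows and columns of a group of level $\ell$. The set $\mathcal R_\ell\cap(A\times B)$ contains no edge, since the tail of such an edge would have been deleted. By Lemma 2, this set is covered by $L^2$ packings in $G[A\cup B]$. By (1), at most $L^2H(G)$ pairs survive over all groups.

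Taking expectations and summing over types, at most $C\tau K^2L^4H(G)$ non-edges have $\Delta_{ij}\ge2/K$. Those with $2/K\le|\Delta_{ij}|<4/K$ thus contribute at most $C\tau L^4H(G)$ to $\|\Delta\|_F^2$. There are at most $L$ values of $K$. Entries smaller than $2/n$ in absolute value contribute at most $4$, and edges contribute at most $2\tau n$. ∎

Under Assumption 2, put $X_{ij}=(1+Y_{ij})/2$ and $\zeta=X-M$ on the edges.

**Lemma 5.** *With probability at least $1-n^{-8}$, all $U\subseteq[n]$ and $M'\in\mathcal M$ satisfy*
$$\langle\zeta,M'-M\rangle_U\le\tfrac14\|M'-M\|_U^2+CL^2|U|.$$

*Proof.* Fix a set $U$ of size $u\ge1$ and an order on it. Let $\mathcal K$ consist of the SST matrices with a ranking that induces this order. On $U\times U$, each such matrix is an average of indicators of monotone subsets of the ordered grid. Pad the grid to side $u'<2u$, a power of two, and set $\zeta=0$ in the cells not counted by $\langle\cdot,\cdot\rangle_U$.

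Partition a monotone set into maximal dyadic squares. At most $4u'/s$ of them have side $s$. Indeed, the parent of such a square meets both the set and its complement, and each diagonal of squares along the direction of monotonicity contains at most one such parent.

The sum of $\zeta$ over a square of side $s$, divided by $s$, is sub-Gaussian with an absolute constant. The maximum of these $O(u^2)$ normalized sums, in absolute value, has mean $O(\sqrt L)$. Summing over the $O(L)$ side lengths gives
$$\mathbb E\sup_{M'\in\mathcal K}\langle\zeta,M'-M\rangle_U\le CuL^{3/2}.$$

For a power of two $\rho\in[1,2n)$, restrict this supremum to $\|M'-M\|_U\le\rho$, ignoring empty cases. The result is a convex, $\rho$-Lipschitz function of $X$. By Fact 4 with $t^2=20uL$, it exceeds $CuL^{3/2}+\rho t$ with probability at most $(2n)^{-10u}$. A union bound over $u$, over $\rho$ and over the at most $n^u$ ordered sets costs at most $n^{-8}$.

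For a given $M'$, choose the smallest admissible $\rho$. Then
$$\rho t\le t+2t\|M'-M\|_U\le t+4t^2+\tfrac14\|M'-M\|_U^2,$$
which proves the lemma. ∎

*Proof of Theorem 3.* Take an optimal packing. List the items as $A_1,B_1,A_2,B_2,\dots$, followed by the remaining items. Obtain a second ranking by exchanging each $A_t$ with $B_t$, keeping the order inside each set. The two rankings agree on every edge and have Kendall distance $H(G)$. Their noiseless comparison matrices show that $\mathcal A(G)\ge2H(G)$.

Conversely, let $M,M'\in\mathcal M$ agree on $E$. For $t\in[0,1]$, the set $\{(i,j):M_{ij}>t\ge M'_{ij}\}$ contains no edge and no diagonal pair. By Lemma 2, it is a union of at most $L^2$ blocky sets. Declare each vertex a row or a column at random. This retains a quarter of a blocky set in expectation, and what remains is a packing. Each blocky set therefore has size at most $4H(G)$. Integrating over $t$ and using antisymmetry gives
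$$\|M-M'\|_F^2\le\sum_{i,j}|M_{ij}-M'_{ij}|\le8L^2H(G).$$

For the risk bound, let $\widehat M$ minimize, over the compact set $\mathcal M$, the criterion
$$\Phi(M')=\max_{U\ne\emptyset}\frac1{|U|}\Big(\|X-M'\|_U^2-\min_{M''\in\mathcal M}\|X-M''\|_U^2\Big).$$
On the event of Lemma 5, every $M'$ and $U$ satisfy
$$\|X-M'\|_U^2-\|X-M\|_U^2\ge\tfrac12\|M'-M\|_U^2-2CL^2|U|.$$
Hence $\Phi(\widehat M)\le\Phi(M)\le2CL^2$. Applying the same inequality to $\widehat M$ gives $\|\widehat M-M\|_U^2\le8CL^2|U|$ for all $U$. Lemma 4 now yields the stated bound on this event. Its complement contributes at most $n^{-6}$ to the risk. ∎

*Proof of Theorem 4.* The two rankings constructed above induce the same law on the observations. By the triangle inequality, every estimator has Kendall risk at least $H(G)/2$ under one of them. Their noiseless matrices also induce the same law, and are at squared distance $2H(G)$. The SST risk is therefore at least $H(G)/2$.

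Next, start from a fixed ranking and exchange the items of ranks $2t-1$ and $2t$ with probability $1/2$, independently for each $t\le n/2$. Only the comparison between these two items, if present, carries information about the exchange. Any estimator misorders them with probability at least $(1-\lambda)/2$, which gives the second Kendall bound. For $\lambda=1/2$, the comparison matrices are SST, and each exchanged entry has posterior variance at least $3/64$. The SST risk is thus at least $cn$.

Finally, let $s=\min\{h(G),k,n-k\}$, and suppose $s\ge1$. Take a hole with both sides of size $s$. Place one side at ranks $k-s+1,\dots,k$ and the other at ranks $k+1,\dots,k+s$. Exchanging the sides preserves the law of the observations and changes $P_k(r)$ by $2s$ elements. The selection risk is therefore at least $s$. ∎

## D Useful Results

**Fact 1** (Grothendieck's inequality for positive semidefinite matrices; see Nesterov, 1998). *If $B\succeq0$ and $\|q_j\|\le1$ for all $j$, then*
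$$\sum_{j,l}B_{jl}\langle q_j,q_l\rangle\le\frac\pi2\max_{v\in\{-1,1\}^m}v^\top Bv.$$

**Fact 2** (Diaconis and Graham, 1977). *Any two rankings satisfy $d_{\rm KT}(r,r')\le\sum_i|r_i-r'_i|$.*

**Fact 3** (Dependent rounding; Srinivasan, 2001). *Let $p\in[0,1]^m$ have an integer sum. One can draw in polynomial time a set $V^+$ of size $\sum_ip_i$ with inclusion probabilities $p_i$, such that the following holds. For every nonempty $S$ and $t>0$, the variable $|V^+\cap S|-\sum_{i\in S}p_i$ exceeds $t$ with probability at most $e^{-2t^2/|S|}$, and so does its negative.*

*Proof.* While two coordinates are fractional, move them in opposite directions by a mean-zero amount that makes at least one of them integral. For every real $s$, the function $\prod_{i\in S}(1+p_i(e^s-1))$ is concave along such a move. Hence the moment generating function of $|V^+\cap S|$ is at most that of a sum of independent Bernoulli variables with the same means, and Hoeffding's bound applies. ∎

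**Fact 4** (Boucheron et al., 2013, Theorem 6.10). *If $X$ has independent coordinates in $[0,1]$ and $f$ is convex and $\rho$-Lipschitz in the Euclidean norm, then $\Pr(f(X)>\mathbb Ef(X)+\rho t)\le e^{-t^2/2}$ for all $t>0$.*
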